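\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\title[Stability of closedness: a short proof]{A short proof of the stability of closedness of convex sets under linear mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X\subset\R^n$ be closed and convex. Dinh and Ph\d{a}m, extending work of Borwein and Moors, proved that every linear mapping $T\colon\R^n\to\R^m$ outside a $\sigma$-porous set has a neighborhood in which all mappings send $X$ to a closed set. We prove this theorem by cutting $X$ into orthants and making one rank-one perturbation. The only result quoted is that a proper convex subset of $\R^m$ lies in a half-space. The argument also shows that the exceptional set is porous and has Hausdorff dimension at most $mn-1$.
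\end{abstract}

\maketitle

\section{Introduction}

This note concerns the linear mappings that send a given closed convex set $X\subset\R^n$ to a closed set. Attainment and duality theorems in convex optimization often reduce to the closedness of such an image; see \cite{Auslender2003, Pataki2007, Rockafellar1970}.

Closedness can fail, as the projection of $\{x\in\R^2 : x_1>0,\ x_1x_2\geqslant1\}$ onto an axis shows, but failure is rare. When $X$ is a cone, Borwein and Moors \cite{Borwein2009} proved that $T(X)$ is closed for all $T$ in an open dense subset of the space $L(\R^n,\R^m)$ of linear mappings. In \cite{Borwein2010} they showed that this subset can be chosen with $\sigma$-porous complement. Dinh and Ph\d{a}m \cite[Theorem~1.1]{Dinh2021} obtained the same conclusion for every closed convex set. An analogue for semi-algebraic sets is given in \cite{DJP}, and a related measure-zero result for ill-posed conic systems in \cite[Proposition~2.6]{Amelunxen2014}.

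Our purpose is to give a short, self-contained proof of the theorem of Dinh and Ph\d{a}m, in the following slightly stronger form.

\begin{theorem}\label{Main}
For every closed convex set $X\subset\R^n$, the exceptional set
$$\cE(X):=L(\R^n,\R^m)\setminus\mathrm{int}\big(\{T\in L(\R^n,\R^m) : T(X)\text{ is closed}\}\big)$$
is a union of at most $2^n$ porous sets. Consequently, $\cE(X)$ is $\sigma$-porous, and its complement is open and dense in $L(\R^n,\R^m)$.
\end{theorem}

The proof in \cite{Dinh2021} uses two stability criteria for the asymptotic cone of $X$, the porosity of real algebraic sets, the behavior of porosity under linear surjections, and a division into three cases. It takes the decisive $\sigma$-porosity statement from the proof of \cite[Theorem~3.2]{Borwein2010}. None of these ingredients is needed here, so we also obtain a new proof for cones.

Our argument has two steps. Suppose first that $X$ lies in an orthant, so that some linear form dominates the norm on $X$. If $T(X)$ is not closed, then it lies in a half-space; that is, the component of $T$ in some direction is bounded below on $X$. Adding $t$ times the linear form to this component makes it grow at least like $t\|x\|$. Linear growth forces the image to be closed, and it survives every further perturbation of norm less than $t$. This gives porosity. The second step is to cut an arbitrary $X$ into orthants and to note that a finite union of closed sets is closed.

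That growth at infinity yields a closed image is classical; compare \cite[Theorem~9.1]{Rockafellar1970} and \cite[Lemma~3.4]{Dinh2021}. Rank-one perturbations are a standard tool in the study of the distance to ill-posedness of conic systems; see \cite{Lewis2003} and its references. What appears to be new is their combination with the splitting into orthants, which removes all discussion of ranks, relative interiors and lines contained in $X$.

Section~\ref{Prelim} fixes the terminology. Section~\ref{Orthant} treats sets in an orthant, and Section~\ref{Proof} deduces Theorem~\ref{Main} and records two refinements.

\section{Preliminaries}\label{Prelim}

\subsection{Notation}

Throughout, $m,n\geqslant1$. The spaces $\R^n$ and $\R^m$ carry their Euclidean norms, and $L(\R^n,\R^m)$ carries the operator norm. We write $B_r(T)$ for the open ball in $L(\R^n,\R^m)$ with center $T$ and radius $r$. For $y\in\R^m$ and $w\in\R^n$, the mapping $x\mapsto\langle w,x\rangle y$ is denoted by $y\otimes w$; its norm is $\|y\|\,\|w\|$. (All proofs below remain valid, word for word, for the Euclidean norm on $m\times n$ matrices.)

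For $X\subset\R^n$, put
$$\cN(X):=\{T\in L(\R^n,\R^m) : T(X)\text{ is not closed}\}.$$
The exceptional set in Theorem~\ref{Main} is its closure: $\cE(X)=\overline{\cN(X)}$.

\subsection{Porous sets}

We use the same notion of porosity as \cite{Dinh2021}. It is called lower porosity in the survey \cite{Zajicek2005}.

\begin{definition}
Let $E\subset L(\R^n,\R^m)$. Write $\gamma(T,R,E)$ for the supremum of the radii of the open balls contained in $B_R(T)\setminus E$, with value $0$ if there is no such ball. We call $E$ \emph{porous} if
$$p(T,E):=\liminf_{R\to0^+}\frac{\gamma(T,R,E)}{R}>0\qquad\text{for all }T\in E.$$
Countable unions of porous sets are called \emph{$\sigma$-porous}.
\end{definition}

Directly from the definition, a porous set is nowhere dense and all its subsets are porous.

\section{Convex sets in an orthant}\label{Orthant}

We need the following form of the separation theorem \cite[Corollary~11.5.2]{Rockafellar1970}: \emph{every convex subset of $\R^m$ other than $\R^m$ itself is contained in a closed half-space.}

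Each sign vector $w\in\{-1,1\}^n$ determines a closed orthant
$$O_w:=\{x\in\R^n : w_ix_i\geqslant0\text{ for }i=1,\dots,n\},$$
and
\begin{equation}\label{Dom}
\langle w,x\rangle=|x_1|+\dots+|x_n|\geqslant\|x\|\qquad\text{for all }x\in O_w.
\end{equation}

\begin{lemma}\label{Key}
Let $X\subset O_w$ be closed and convex, and let $T\in\cE(X)$. Then there is a unit vector $y\in\R^m$ such that
\begin{equation}\label{Hole}
B_t(T+t\,y\otimes w)\cap\cE(X)=\emptyset\qquad\text{for all }t>0.
\end{equation}
In particular, $\cE(X)$ is porous.
\end{lemma}

\begin{proof}
Choose $T_k\in\cN(X)$ with $T_k\to T$. The convex set $T_k(X)$ is not closed, so it is not $\R^m$. By the separation theorem, there are a unit vector $y_k\in\R^m$ and a number $a_k\in\R$ such that
$$\langle y_k,T_kx\rangle\geqslant a_k\qquad\text{for all }x\in X.$$
After passing to a subsequence, $y_k$ converges to a unit vector $y$.

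Let $t>0$ and $S\in B_t(T+t\,y\otimes w)$. Fix one index $k$ so large that $D:=S-T_k-t\,y_k\otimes w$ satisfies $\|D\|<t$. By \eqref{Dom}, for all $x\in X$,
\begin{align*}
\|Sx\|\ \geqslant\ \langle y_k,Sx\rangle
&=\langle y_k,T_kx\rangle+t\langle w,x\rangle+\langle y_k,Dx\rangle\\
&\geqslant a_k+(t-\|D\|)\,\|x\|.
\end{align*}
Hence, if $x^j\in X$ and $Sx^j\to z$, then the sequence $(x^j)$ is bounded. It has a cluster point $x\in X$, and $z=Sx$. Thus $S(X)$ is closed. The ball in \eqref{Hole} therefore misses $\cN(X)$ and, being open, it misses the closure $\cE(X)$ as well.

Finally, given $R>0$, take $t=R/(1+\sqrt n)$. Since $\|y\otimes w\|=\sqrt n$, the ball in \eqref{Hole} lies in $B_R(T)$. So $p(T,\cE(X))\geqslant1/(1+\sqrt n)$.
\end{proof}

\section{Proof of the main result}\label{Proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
For every $T$, the image $T(X)$ is the union of the $2^n$ sets $T(X\cap O_w)$, $w\in\{-1,1\}^n$, so it is closed if all of them are. Hence $\cN(X)\subset\bigcup_w\cN(X\cap O_w)$. The union is finite, so taking closures gives
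\begin{equation}\label{Cover}
\cE(X)\subset\bigcup_{w\in\{-1,1\}^n}\cE(X\cap O_w).
\end{equation}
Each set on the right is porous by Lemma~\ref{Key}, and so is its intersection with $\cE(X)$. Thus $\cE(X)$ is a union of at most $2^n$ porous sets. In particular, this closed set is nowhere dense, so its complement is open and dense.
\end{proof}

The theorem is now proved. The explicit position of the balls in \eqref{Hole} gives two further conclusions. The second uses the familiar passage from an exterior cone to a Lipschitz graph.

\begin{corollary}\label{Refine}
Let $X\subset\R^n$ be closed and convex, and put $c:=1/(2+2\sqrt n)$.
\begin{enumerate}
\item[(i)] Every ball of radius $R$ in $L(\R^n,\R^m)$ contains a ball of radius $c^{2^n}R$ that misses $\cE(X)$. Thus $\cE(X)$ itself is porous, with a constant depending only on $n$.
\item[(ii)] The set $\cE(X)$ is covered by finitely many graphs of real-valued Lipschitz functions defined on subsets of hyperplanes of $L(\R^n,\R^m)$. Thus its Hausdorff dimension is at most $mn-1$.
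\end{enumerate}
\end{corollary}

\begin{proof}
Write $E_w:=\cE(X\cap O_w)$.

(i) Every ball $B_R(T)$ contains a ball of radius $cR$ that misses $E_w$. This is clear if $B_{R/2}(T)$ misses $E_w$; otherwise, apply \eqref{Hole} with $t=cR$ at a point of $E_w\cap B_{R/2}(T)$. Do this successively for the $2^n$ sign vectors, each time inside the ball last obtained, and use \eqref{Cover}.

(ii) By \eqref{Cover}, it suffices to cover $E_w$ for a fixed $w$. Choose a finite set $F$ of unit vectors in $\R^m$ such that every unit vector is within distance $1/(2\sqrt n)$ of $F$. For $u\in F$, put $U:=u\otimes w$ and
$$G_u:=\{T\in E_w : B_{t/2}(T+tU)\cap E_w=\emptyset\text{ for all }t>0\}.$$
If $\|u-y\|\leqslant1/(2\sqrt n)$, then $B_{t/2}(T+tU)\subset B_t(T+t\,y\otimes w)$. By Lemma~\ref{Key}, the sets $G_u$ therefore cover $E_w$. Let $H$ be a hyperplane complementary to $\R U$. Suppose that $A+sU$ and $A'+s'U$ belong to $G_u$, where $A,A'\in H$ and $s<s'$. The definition of $G_u$, with $T=A+sU$ and $t=s'-s$, gives $s'-s\leqslant2\|A'-A\|$. So $G_u$ is the graph of a $2$-Lipschitz function on a subset of $H$.
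\end{proof}

\begin{remark}
The bound $mn-1$ is attained whenever $n>m$. Consider the closed convex set
$$X:=\{x\in[0,\infty)^{m+1} : x_1\cdots x_{m+1}\geqslant1\}\times\{0\}^{n-m-1}.$$
Let $T$ have columns $b_1,\dots,b_n$, where $b_1,\dots,b_m$ are linearly independent and $b_{m+1}=-\sum_{j=2}^m\lambda_jb_j$ with all $\lambda_j>0$. For $x\in X$ we have
$$Tx=x_1b_1+\sum_{j=2}^m(x_j-\lambda_jx_{m+1})b_j.$$
Taking $x_{m+1}$ large shows that $T(X)$ is the open half-space $\{\sum_{j=1}^m s_jb_j : s_1>0\}$. These mappings $T$ thus lie in $\cN(X)$, and they form a manifold of dimension $m(n-1)+(m-1)=mn-1$.
\end{remark}

\end{document}
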